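\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{Nearly Optimal Stationary Quantizers Can Mislead\\ Importance Sampling for Diffusions}
\author{Claude}
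\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frikha and Sagna bounded the error on a quantized importance sampling drift in finite dimension, by an argument that needs only a stationary quantizer with a small mean error. We determine how far consistency extends to diffusions driven by several Brownian motions. Take smooth coefficients, bounded with all their derivatives, and positive convex Lipschitz payoffs of the noise and the state. The quantized drift is consistent for all such payoffs and all rate optimal stationary quantizers if and only if the Lie brackets of the diffusion vector fields vanish along the solution. Otherwise, for every $\varepsilon>0$ and some payoff, it has a wrong limit along stationary Voronoi quantizers whose error is asymptotically at most $1+\varepsilon$ times the optimal one.

The cause is a spurious L\'evy area. Along rate optimal stationary quantizers its limit laws are centered, and they are dense among all centered laws. If the optimal rate is missed by a factor tending to infinity, however slowly, every law occurs.

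We illustrate the effect in a linear stochastic volatility model. For suitable parameters and payoff, the limiting drift is almost the opposite of the optimal one, and its variance exceeds that of crude Monte Carlo by any prescribed factor.
\end{abstract}

\section*{Introduction}

Consider the Monte Carlo computation of $\EE[F(W,X)]$, where $W$ is a $q$-dimensional Brownian motion on $[0,1]$, $F$ is a positive payoff and
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sum_{i=1}^q\sigma_i(X_t)\,dW^i_t,\qquad X_0=x_0\in\RR^d .
\end{equation}
Letting $F$ depend on $W$ amounts to counting $W$ among the state variables. Fix a finite dimensional subspace $E\neq\{0\}$ of $L^2:=L^2([0,1],\RR^q)$. Importance sampling with a drift $\theta\in E$ gives an unbiased estimator with second moment
\begin{equation}\label{Q}
Q(\theta)=\EE\Big[F^2(W,X)\,e^{-\int_0^1\langle\theta_t,dW_t\rangle+|\theta|^2/2}\Big],
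\end{equation}
and one looks for the minimizer $\theta^*$ of $Q$ on $E$.

Such minimizers can be estimated by stochastic approximation \cite{Ar,LeP} or from a sample average \cite{JL}. Frikha and Sagna \cite{FS} use quantization instead. In the present setting one replaces $W$ by a quantization $\hW^N$ with at most $N$ values, solves the ordinary differential equations
\begin{equation}\label{ode}
d\widetilde X^N_t=b_0(\widetilde X^N_t)\,dt+\sum_{i}\sigma_i(\widetilde X^N_t)\,d\hW^{N,i}_t,\qquad \widetilde X_0^N=x_0,\qquad b_0:=b-\frac12\sum_iD\sigma_i\,\sigma_i,
\end{equation}
and computes the minimizer $\widetilde\theta^N$ on $E$ of
\begin{equation}\label{QN}
\widetilde Q_N(\theta)=\EE\Big[F^2(\hW^N,\widetilde X^N)\,e^{-\int_0^1\langle\theta_t,d\hW^N_t\rangle+|\theta|^2/2}\Big].
\end{equation}
For a positive convex Lipschitz payoff of a finite dimensional Gaussian vector, they prove that the error on the drift is at most a constant times the mean quantization error \cite[Theorem 2.4]{FS}. The theorem is stated for optimal quantizers. Its proof uses only that they are stationary, meaning that each point is the centroid of its Voronoi cell, and that their error tends to zero. A counterpart for diffusions is announced without proof in \cite[Remark 2.2]{FS}.

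The convergence of \eqref{ode} was proved by Luschgy and Pag\`es \cite{LP06} for diffusions that admit a Lamperti transform. The closest work to ours is that of Pag\`es and Sellami \cite{PS}, who treat general vector fields by rough path methods. Their introduction formulates the convergence for rate optimal stationary quantizers of $W$. Their proofs concern quantizers that act on each component of $W$ separately, and use the resulting independence.

On the negative side, it has been known since McShane \cite{Mc} that smooth approximations of $W$ may carry an extra L\'evy area, which adds Lie brackets to the drift of the limit; see also \cite{Su91,FO}. In those examples the approximating paths can be designed freely. The paths of a stationary quantizer have to solve a fixed point problem, and we shall see that this forces the mean of its area to be exactly zero. The classical deterministic corrections are therefore impossible for rate optimal stationary quantizers.

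In this work we show that random corrections do occur, arbitrarily close to the optimal quantization error. Let $q\ge2$. We prove the following.
\begin{itemize}
\item Let the coefficients be smooth and bounded with all their derivatives. Then $\widetilde\theta^N\to\theta^*$ for all rate optimal stationary quantizers and all positive convex Lipschitz payoffs if and only if the brackets $[\sigma_i,\sigma_j]$ vanish along $X$. If they do not, convergence of both $\widetilde\theta^N$ to $\theta^*$ and $\widetilde X^N$ to $X$ can fail within a factor $1+\varepsilon$ of the optimal error (Theorem \ref{thm:main}). In particular, the componentwise structure cannot be dropped from \cite{PS}.
\item The limit laws of the extra area, along rate optimal stationary quantizers, form a dense subset of the centered laws. Losing a factor $\kappa\ge2$ on the optimal error allows an extra area of order exactly $\log\kappa$. Losing a factor that tends to infinity allows every law (Theorem \ref{thm:laws}).
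\item In a linear stochastic volatility model, the method can multiply the variance by any given factor, for a payoff whose variance the optimal drift divides by that factor (Theorem \ref{thm:example}).
\end{itemize}
Our quantizers are neither the product quantizers used in the experiments of \cite{FS} nor exact minimizers of the error, and we make no negative claim about those.

The construction pairs nearby Karhunen--Lo\`eve frequencies from two components of $W$. Each codeword then makes many small loops, all with the same orientation, and the codebook contains both orientations. The part of the codebook that produces the loops is the best orbit of a group of sign changes. Orbit codes go back to \cite{Sl,BJW}, and the stationarity of the best orbit is an instance of symmetric criticality \cite{Pa}. The main point is to show that the best orbit keeps its loops. With about $K$ pairs, and in suitable units, the loops cost $O(1)$ because the paired eigenvalues differ, whereas the freedom to choose their orientation gains an amount of order $\sqrt K$.

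Section 1 contains the background and the estimates valid for all stationary quantizers. Section 2 gives the construction and describes the limit laws of the area. Section 3 draws the consequences for importance sampling.

\section{Some results on stationary quantization}

Throughout, $q\geq2$, $(\bu_i)$ is the canonical basis of $\RR^q$ and $\|\cdot\|_r$ is the norm of $L^r(\PP)$. We write $\|W-\hW\|_2^2=\EE\int_0^1|W_t-\hW_t|^2dt$.

\subsection{Stationary quantizers of Brownian motion}

Set $\omega_k=\pi(k-\frac12)$ and $h_k(t)=\sqrt2\,\omega_k^{-1}\sin(\omega_kt)$. Both $(\omega_kh_k)_{k\ge1}$ and $(\dot h_k)_{k\ge1}$ are orthonormal bases of $L^2([0,1],\RR)$. The Karhunen--Lo\`eve (K-L) expansion reads
$$
W=\sum_{k\ge1}\xi_kh_k,
$$
with independent standard Gaussian vectors $\xi_k=(\xi_k^1,\dots,\xi_k^q)$.

\begin{defn}[Stationarity]
A stationary $N$-quantization $\hW$ is the nearest neighbour projection of $W$ onto a set of at most $N$ points of $L^2$, such that $\EE[W\,|\,\hW]=\hW$. We use the same terminology for a nondegenerate Gaussian vector in a Euclidean space.
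\end{defn}

The boundaries of the Voronoi cells lie in hyperplanes, so they are negligible. Optimal quantizers exist and are stationary. Let $e_N$ be the least value of $\|W-\hW\|_2$ over all quantizations with at most $N$ values. The ordered eigenvalues of the covariance of $W$ are equivalent to $q^2/(\pi j)^2$. Hence \cite[Theorem 2.2]{LP04} gives
\begin{equation}\label{sharp}
e_N^2\sim\frac{2q^2}{\pi^2\log N},
\end{equation}
and this also holds for $q=1$.

\begin{defn}[Loss factor]
A stationary sequence is a sequence $(\hW^N)_{N\ge2}$ of stationary $N$-quantizations. Its loss factor is $\limsup_N\|W-\hW^N\|_2/e_N$. The sequence is rate optimal if its loss factor is finite.
\end{defn}

Part (ii) of the next proposition says that the covariance of $\hW$ commutes with that of $W$. It refines the principal subspace theorem of Tarpey, Li and Flury \cite{TLF}, by which the codewords span a subspace invariant under the covariance of the source.

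\begin{prop}\label{prop:basic}
Let $\hW$ be a stationary $N$-quantization, $N\ge2$, and set $\hxi_k=\EE[\xi_k\,|\,\hW]$.
\begin{itemize}
\item[(i)] The paths of $\hW$ belong to the Cameron--Martin space, and their energy $\mathcal E=\int_0^1|d\hW_t/dt|^2dt$ satisfies $\|\mathcal E\|_r\le C_r\log N$ for all $r\ge1$. For $\theta\in L^2$,
$$\int_0^1\langle\theta_t,d\hW_t\rangle=\EE\Big[\int_0^1\langle\theta_t,dW_t\rangle\,\Big|\,\hW\Big].$$
\item[(ii)] $\EE[\hxi^i_k\hxi^j_l]=0$ for all $i,j$ and all $k\neq l$.
\item[(iii)] $\EE|W_t-\hW_t|^2\le2\|W-\hW\|_2^2$ for every $t\in[0,1]$.
\item[(iv)] If $\|W-\hW^N\|_2\to0$, then $\EE[\Xi\,|\,\hW^N]\to\Xi$ in $L^2(\PP)$ for every square integrable function $\Xi$ of $W$.
\end{itemize}
\end{prop}

\begin{proof}
(i) By stationarity, $\hW=\sum_k\hxi_kh_k$. On a cell of probability $p$, Jensen's inequality gives $e^{\langle v,\hxi\rangle}\le p^{-1}e^{|v|^2/2}$ for every finitely supported sequence $v$. Taking for $v$ the truncations of the value of $\hxi$ on that cell, we obtain $\mathcal E=\sum_k|\hxi_k|^2\le2\log(1/p)$. Thus $\EE e^{\mathcal E/2}\le N$, so that $\PP(\mathcal E>2\log N+2x)\le e^{-x}$. This gives the moment bound. The last identity follows by expanding $\theta$ on $(\dot h_k)$.

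(ii) Let $\psi(w)=\max_a(\langle w,a\rangle-|a|^2/2)$, where $a$ runs over the codewords. As a function of $\xi^i_k$, the variable $\psi(W)$ is Lipschitz, with almost sure derivative $\int_0^1\hW^i_th_k(t)dt=\omega_k^{-2}\hxi^i_k$. Gaussian integration by parts in $\xi_k^i$ gives
$$
\EE[\psi(W)\xi^i_k\xi^j_l]=\omega_k^{-2}\,\EE[\hxi^i_k\xi^j_l]=\omega_k^{-2}\,\EE[\hxi^i_k\hxi^j_l].
$$
Integrating by parts in $\xi^j_l$ instead gives the same formula with $\omega_l^{-2}$. Since $\omega_k\ne\omega_l$, the claim follows.

(iii) By (ii), $\EE\langle\xi_k-\hxi_k,\xi_l-\hxi_l\rangle=-\EE\langle\hxi_k,\hxi_l\rangle=0$ for $k\ne l$. Therefore
$$
\EE|W_t-\hW_t|^2=\sum_kh_k(t)^2\,\EE|\xi_k-\hxi_k|^2\le2\sum_k\omega_k^{-2}\,\EE|\xi_k-\hxi_k|^2=2\|W-\hW\|_2^2 .
$$

(iv) If $\Xi=f(W)$ with $f$ bounded and Lipschitz on $L^2$, then $\|\Xi-\EE[\Xi|\hW^N]\|_2\le\|f(W)-f(\hW^N)\|_2\to0$. Such variables are dense.
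\end{proof}

\subsection{Some background on rough paths}

Write $x_{s,t}=x_t-x_s$ and $(x\wedge y)^{ij}=x^iy^j-x^jy^i$. A rough path is a continuous pair $\bx=(x,A)$, where $x$ is an $\RR^q$-valued path starting at $0$ and the antisymmetric matrices $A_{s,t}$ satisfy Chen's relation
\begin{equation}\label{chen}
A_{s,t}=A_{s,u}+A_{u,t}+\tfrac12\,x_{s,u}\wedge x_{u,t},\qquad s\le u\le t .
\end{equation}
A Cameron--Martin path $x$ is lifted by $A_{s,t}(x)=\frac12\int_s^tx_{s,u}\wedge dx_u$. The same formula, with a stochastic integral, defines $\bW=(W,A(W))$. Put
$$
\|\bx\|=\sup_{s<t}\frac{|x_{s,t}|}{(t-s)^{2/5}}+\sup_{s<t}\frac{|A_{s,t}|}{(t-s)^{4/5}},
$$
and let $\cR$ be the closure of the lifts of smooth paths for the distance $\|\bx-\bx'\|$. It is a Polish space.

\begin{assump}\label{ass:coef}
The vector fields $b,\sigma_1,\dots,\sigma_q$ are smooth, and bounded together with all their derivatives.
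\end{assump}

We use two standard results of the theory of Lyons \cite{Ly}; see \cite[Chapters 2, 3, 8 and 9]{FH} and \cite{FV}. The formulation \eqref{davie} is due to Davie \cite{Da}.
\begin{itemize}
\item[(R1)] Let $\beta\in(2/5,1/2]$. Suppose that a family of random rough paths satisfies $\|x_{s,t}\|_r\le C_r(t-s)^\beta$ and $\|A_{s,t}\|_r\le C_r(t-s)^{2\beta}$ for every $r\geq1$. Then the family takes values in $\cR$ and is tight, and $\|\bx\|$ is bounded in every $L^r(\PP)$.
\item[(R2)] Under Assumption \ref{ass:coef}, for each $\bx\in\cR$ there is a unique path $y=\cI(\bx)$ with $y_0=x_0$ and
\begin{equation}\label{davie}
\begin{split}
y_{s,t}={}&b_0(y_s)(t-s)+\sum_i\sigma_i(y_s)x^i_{s,t}+\frac12\sum_{i,j}(D\sigma_j\,\sigma_i)(y_s)\,x^i_{s,t}x^j_{s,t}\\
&+\sum_{i<j}[\sigma_i,\sigma_j](y_s)A^{ij}_{s,t}+O\big((t-s)^{6/5}\big),
\end{split}
\end{equation}
where $[\sigma_i,\sigma_j]=D\sigma_j\,\sigma_i-D\sigma_i\,\sigma_j$. The map $\cI:\cR\to C([0,1],\RR^d)$ is continuous and grows at most polynomially in $\|\bx\|$. It sends the lift of $\hW^N$ to the solution of \eqref{ode}, and $\cI(\bW)=X$ almost surely.
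\end{itemize}

\subsection{The L\'evy area of a stationary quantizer}

Let $\cC$ be the space of continuous paths on $[0,1]$ that start at $0$ and take values in the antisymmetric $q\times q$ matrices, with the uniform norm. For $\fa\in\cC$, let $\bW^{\fa}$ be the rough path above $W$ with area $A_{s,t}(W)+\fa_t-\fa_s$. We denote the lift of $\hW^N$ by $\widehat\bW^N$, and call
$$
\fa^N_t:=A_{0,t}(\hW^N)-A_{0,t}(W)
$$
its \emph{area defect}.

\begin{prop}\label{prop:area}
Let $\hW$ be a stationary $N$-quantization, $N\ge2$, and let $\Delta=\|W-\hW\|_2$. For $s<t$ and $r\ge1$,
$$
\EE A_{0,t}(\hW)=0,\qquad\|A_{s,t}(\hW)\|_r\le C_{q,r}\,(t-s)\log\Big(2+\frac{\Delta^2\log N}{t-s}\Big).
$$
\end{prop}

\begin{proof}
The area is continuous on the Cameron--Martin space, and $\hW$ takes finitely many values. Hence
$$
\EE A^{ij}_{0,t}(\hW)=\lim_{L\to\infty}\sum_{k,l\le L}\EE[\hxi^i_k\hxi^j_l]\ \frac12\int_0^t(h_k\dot h_l-h_l\dot h_k)\,du.
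$$
The terms with $k=l$ vanish identically, and the others vanish by Proposition \ref{prop:basic}(ii).

Put $\tau=t-s$. Cut $[s,t]$ into $2^m$ equal intervals $[u,v]$, and let $T_m(x)$ be the sum over these intervals of $\frac12x_{u,(u+v)/2}\wedge x_{(u+v)/2,v}$. By \eqref{chen}, $A_{s,t}(\hW)-\sum_{m<M}T_m(\hW)$ is the sum of the areas of $\hW$ over the $2^M$ intervals of generation $M$. By the Cauchy--Schwarz inequality, its norm is at most $C\tau2^{-M}\mathcal E$. Choose $M$ with $1+\log N\le2^M<2(1+\log N)$. This remainder then has $L^r$ norm at most $C\tau$.

Since $\hW_{u,v}=\EE[W_{u,v}|\hW]$, we have $\|\hW_{u,v}\|_{4r}\le C\sqrt{v-u}$, and so $\|T_m(\hW)\|_{2r}\le C\tau$. The summands of $T_m(W)$ are independent and centered, so $\|T_m(W)\|_{2r}\le C\tau2^{-m/2}$. Proposition \ref{prop:basic}(iii) gives
$$
\|T_m(\hW)-T_m(W)\|_1\le C\,2^m(\tau2^{-m})^{1/2}\Delta=C\tau\,(2^m\Delta^2/\tau)^{1/2}.
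$$
Interpolating between $L^1$ and $L^{2r}$, we get
$$
\|T_m(\hW)\|_r\le C\tau\Big(2^{-m/2}+\min(1,2^m\Delta^2/\tau)^{1/(4r-2)}\Big).
$$
The sum over $m<M$ is at most $C\tau\log(2+2^M\Delta^2/\tau)$, which proves the bound.
\end{proof}

Define $E$-valued random variables $\zeta$ and $\widehat\zeta^N$ by $\langle\theta,\zeta\rangle=\int_0^1\langle\theta_t,dW_t\rangle$ and $\langle\theta,\widehat\zeta^N\rangle=\int_0^1\langle\theta_t,d\hW^N_t\rangle$ for $\theta\in E$. The vector $\zeta$ is standard Gaussian in $E$.

\begin{prop}[Limit points]\label{prop:limit}
Let $(\hW^N)$ be a rate optimal stationary sequence. Every subsequence has a further subsequence along which
$$
(\bW,\widehat\bW^N,\widehat\zeta^N)\longrightarrow(\bW,\bW^{\fa},\zeta)\quad\text{in law in }\cR\times\cR\times E,
$$
where $\fa$ is an integrable centered $\cC$-valued variable, defined on an extension of the probability space.

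Let $G:\cR\to(0,\infty)$ be continuous with polynomial growth. Along the same subsequence, the minimizer on $E$ of $\EE[G^2(\widehat\bW^N)e^{-\langle\theta,\widehat\zeta^N\rangle+|\theta|^2/2}]$ converges to the minimizer $\theta^\fa$ of
$$
Q^\fa(\theta):=\EE\big[G^2(\bW^\fa)e^{-\langle\theta,\zeta\rangle+|\theta|^2/2}\big].
$$
No extraction is needed if the finite dimensional distributions of $(W,\fa^N)$ converge.
\end{prop}

\begin{proof}
By \eqref{sharp}, $\|W-\hW^N\|_2^2\log N$ is bounded. Proposition \ref{prop:area} and (R1) show that $(\widehat\bW^N)$ is tight and that $\|\widehat\bW^N\|$ is bounded in every $L^r$. Extract a subsequence along which $(\bW,\zeta,\widehat\bW^N)$ converges in law. By Proposition \ref{prop:basic}, $\widehat\zeta^N\to\zeta$ and $\hW^N_t\to W_t$ in $L^2$. The limit of $\widehat\bW^N$ therefore lies above $W$. By \eqref{chen}, the difference of two areas above the same path is additive, so this limit has the form $\bW^\fa$. In particular $\fa^N\to\fa$ in law in $\cC$. The defects are centered and uniformly integrable, so $\fa$ is integrable and centered.

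Jensen's inequality gives $\EE e^{\langle v,\widehat\zeta^N\rangle}\le e^{|v|^2/2}$ for $v\in E$. Thus the integrands in the statement are uniformly integrable, and the objectives converge pointwise to $Q^\fa$. Each objective, including $Q^\fa$, is the exponential of $|\theta|^2/2$ plus a finite convex function. It is therefore strictly convex and coercive. Pointwise convergence of finite convex functions on $E$ is locally uniform, and the minimizers converge.

Finally, $\bW$ and $\zeta$ are measurable functions of $W$. The limit law is thus determined by the law of $(W,\fa)$, which gives the last assertion.
\end{proof}

\section{Stationary quantizers with a spurious area}

\subsection{The finite-dimensional construction}

Fix integers $n,B\ge1$ and nonconstant characters $\chi_1,\dots,\chi_B$ of the group $\{\pm1\}^n$. Each $\chi_\beta(\eta)$ is thus the product of a nonempty set of coordinates of $\eta$. For each large integer $K$, suppose we are given a finite set $P=P_1\sqcup\dots\sqcup P_B$ and numbers $\tau_p,\tau'_p$, $p\in P$, such that
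\begin{equation}\label{hyp}
\card P\le CK,\qquad C^{-1}\le\tau_p,\tau_p'\le C,\qquad|\tau_p-\tau'_p|\le C/K .
\end{equation}
Constants in this subsection do not depend on $K$. Write $\chi_p=\chi_\beta$ for $p\in P_\beta$. We quantize the vector $Y=(\tau_pG_p,\tau'_pG'_p)_{p\in P}$, where the $G_p,G'_p$ are independent standard normal variables.

\begin{prop}\label{prop:orbit}
There are numbers $a_p,a'_p\in[0,1]$ and a stationary quantization $\widehat Y$ of $Y$ whose law is that of
$$
\big(s_p\,\tau_pa_p,\ s_p\,\chi_p(\eta)\,\tau'_pa'_p\big)_{p\in P},\qquad(s,\eta)\text{ uniform on }\{\pm1\}^P\times\{\pm1\}^n,
$$
and such that
\begin{equation}\label{loops}
\frac1K\sum_{p\in P}\Big|a_pa'_p-\frac1\pi\Big|\longrightarrow0\qquad\text{as }K\to\infty .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the best orbit is stationary.} The group $\mathcal G=\{\pm1\}^P\times\{\pm1\}^n$ acts on vectors $c=(x_p,y_p)_{p\in P}$ by
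$$
(s,\eta)\,c=(s_px_p,\ s_p\chi_p(\eta)y_p)_{p\in P}.
$$
This action is orthogonal and preserves the law of $Y$. Put
$$
\Phi(c)=\EE|Y|^2-\EE\min_{g\in\mathcal G}|Y-gc|^2=2\,\EE\max_{g\in\mathcal G}\langle gc,Y\rangle-|c|^2 .
$$
The function $\Phi$ is continuous and tends to $-\infty$ at infinity. It is even in each coordinate, because sign changes commute with $\mathcal G$ and preserve the law of $Y$. Fix a maximizer $c$ with nonnegative coordinates, and let $\widehat Y$ be the nearest neighbour projection of $Y$ onto the orbit $\mathcal Gc$.

Let $\bar c$ be the conditional mean of $Y$ on the Voronoi cell of $c$. The cell of $gc$ is the image of this cell by $g$. It has the same probability, and its conditional mean is $g\bar c$. Thus $\EE[Y|\widehat Y]$ takes values in $\mathcal G\bar c$, and
$$
\EE\min_g|Y-g\bar c|^2\le\EE\big|Y-\EE[Y|\widehat Y]\big|^2=\EE|Y-\widehat Y|^2-|c-\bar c|^2 .
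$$
The maximality of $c$ forces $\bar c=c$. Hence $\widehat Y$ is stationary and uniform on the orbit. Set $a_p=x_p/\tau_p$ and $a'_p=y_p/\tau'_p$. Since $|\EE[G_p|\widehat Y]|=a_p$ almost surely, Jensen's inequality gives $a_p\le1$. Likewise $a'_p\le1$.

\medskip
\emph{Step 2: decomposition of $\Phi$.} Maximizing first over $s$, we find
$$
\max_g\langle gc,Y\rangle=\max_\eta\sum_p|\tau_px_pG_p+\chi_p(\eta)\tau'_py_pG'_p|.
$$
For real $u,v$ and $\chi=\pm1$,
\begin{equation}\label{abs}
|u+\chi v|=\max(|u|,|v|)+\chi\sgn(uv)\min(|u|,|v|).
\end{equation}
This leads us to define, for $u,v\in\RR_+^P$,
$$
S_\beta(u,v)=\sum_{p\in P_\beta}\sgn(G_pG'_p)\min(u_p|G_p|,v_p|G'_p|),\qquad
\Psi(u,v)=\EE\max_\eta\sum_{\beta=1}^B\chi_\beta(\eta)S_\beta(u,v).
$$
The summands of $S_\beta(u,v)$ are centered, so $\Psi\geq0$. The summands of $S_\beta(u,v)-S_\beta(\bar u,\bar v)$ are independent and centered, with variances at most $(u_p-\bar u_p)^2+(v_p-\bar v_p)^2$. It follows that
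\begin{equation}\label{lip}
|\Psi(u,v)-\Psi(\bar u,\bar v)|\le\sqrt B\,|(u,v)-(\bar u,\bar v)| .
\end{equation}
Let $m=\EE|G_p|=\sqrt{2/\pi}$. Taking expectations in \eqref{abs} shows that $\EE\max(u_p|G_p|,v_p|G'_p|)=m\sqrt{u_p^2+v_p^2}$. Put $\rho_p=\sqrt{x_p^2+y_p^2}$ and $R^2=\sum_p(\rho_p-m\tau_p)^2$. With products of vectors taken coordinatewise,
\begin{align}
\Phi(c)&=\sum_p\Big(2m\sqrt{(\tau_px_p)^2+(\tau_p'y_p)^2}-\rho_p^2\Big)+2\Psi(\tau x,\tau'y)\nonumber\\
&=m^2\sum_p\tau_p^2-R^2+2\Psi(\tau x,\tau'y)+O(|c|/\sqrt K).\label{decomp}
\end{align}
Indeed, by \eqref{hyp}, the square root differs from $\tau_p\rho_p$ by at most $C\rho_p/K$, and $\sum_p\rho_p\le C\sqrt K|c|$.

Formula \eqref{decomp} holds for every vector with nonnegative coordinates. Compare $c$ with the vector $x^0_p=y^0_p=m\tau_p/\sqrt2$, for which $R=0$. We obtain
$$
R^2+2\Psi(\tau x^0,\tau'y^0)\le2\Psi(\tau x,\tau'y)+C(1+|c|/\sqrt K).
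$$
Here $\Psi(\tau x,\tau'y)\le C|c|$ by \eqref{lip}, and $|c|\le R+C\sqrt K$. Hence $R^2\le C(R+\sqrt K)$, and then
\begin{equation}\label{compare}
R=O(K^{1/4}),\qquad\Psi(\tau x,\tau'y)\ge\Psi(\tau x^0,\tau'y^0)-O(1).
\end{equation}

\medskip
\emph{Step 3: the two coordinates of a pair are balanced.} Write $x_p=\rho_p\sqrt{\vartheta_p}$ and $y_p=\rho_p\sqrt{1-\vartheta_p}$ with $\vartheta_p\in[0,1]$. Set $u_p=m\tau_p^2\sqrt{\vartheta_p}$ and $v_p=m\tau_p^2\sqrt{1-\vartheta_p}$. By \eqref{hyp}, \eqref{lip} and \eqref{compare}, we have $\Psi(\tau x,\tau'y)=\Psi(u,v)+O(K^{1/4})$. The summands of $S_\beta(u,v)$ have uniformly bounded third absolute moments. Their variances are $m^2\tau_p^4V(\vartheta_p)$, where
$$
V(\vartheta)=\EE\min\big(\vartheta G^2,(1-\vartheta)G'^2\big)
$$
and $G,G'$ are independent standard normal variables. The integrand is concave in $\vartheta$, with a kink at $G'^2/(G^2+G'^2)$. The law of this point has full support in $[0,1]$, so $V$ is strictly concave. It is also continuous and symmetric about $1/2$. Its only maximizer is therefore $1/2$.

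From any subsequence, extract one along which the limits
$$
\gamma_\beta^2=\lim\frac1K\sum_{p\in P_\beta}m^2\tau_p^4V(\vartheta_p),\qquad\bar\gamma_\beta^2=\lim\frac1K\sum_{p\in P_\beta}m^2\tau_p^4V(1/2)
$$
exist, with $0\le\gamma_\beta\le\bar\gamma_\beta$. The variables $K^{-1/2}S_\beta(u,v)$ are independent and bounded in $L^2$. By Lyapunov's central limit theorem,
$$
K^{-1/2}\Psi(\tau x,\tau'y)\longrightarrow H(\gamma):=\EE\max_\eta\sum_\beta\chi_\beta(\eta)\gamma_\beta\mathcal N_\beta,
$$
where the $\mathcal N_\beta$ are independent standard normal variables. In the same way, $K^{-1/2}\Psi(\tau x^0,\tau'y^0)\to H(\bar\gamma)$. Thus \eqref{compare} gives $H(\gamma)\ge H(\bar\gamma)$.

The function $H$ is strictly increasing in each $\gamma_\beta\geq0$. To see this, fix all the normal variables except $\mathcal N_\beta$. Since $\chi_\beta$ takes both signs, the maximum has the form
$$
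\max(M_++\gamma_\beta\mathcal N_\beta,\ M_--\gamma_\beta\mathcal N_\beta)=\frac{M_++M_-}2+\Big|\frac{M_+-M_-}2+\gamma_\beta\mathcal N_\beta\Big|
$$
with finite $M_\pm$. Its conditional expectation is strictly increasing in $\gamma_\beta$.

It follows that $\gamma=\bar\gamma$. As the subsequence was arbitrary, $K^{-1}\sum_p(V(1/2)-V(\vartheta_p))\to0$, and hence $K^{-1}\sum_p|\vartheta_p-1/2|\to0$. Combining this with $R^2=o(K)$, \eqref{hyp} and $m/\sqrt2=\pi^{-1/2}$, we get
$$
\frac1K\sum_p\big(|a_p-\pi^{-1/2}|+|a'_p-\pi^{-1/2}|\big)\to0 .
$$
Since $a_p,a_p'\in[0,1]$, this implies \eqref{loops}.
\end{proof}

\subsection{The construction for Brownian motion}

We call \emph{elementary defect} a random element of $\cC$ of the form
\begin{equation}\label{elem}
\fa_t(\eta)=\sum_{\beta=1}^Bc_\beta\,\chi_\beta(\eta)\Big(\int_0^t\sin(\pi\ell_\beta u)\,du\Big)\,\bu_{i_\beta}\wedge\bu_{j_\beta}.
\end{equation}
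Here $\eta$ is uniform on $\{\pm1\}^n$ and independent of $W$, the $\chi_\beta$ are nonconstant characters, $c_\beta>0$, the $\ell_\beta$ are positive integers and $i_\beta\ne j_\beta$. The simplest example uses one fair sign $\eta$:
\begin{equation}\label{coin}
\fa_t=\eta\,c\,\Big(\int_0^t\sin(\pi u)\,du\Big)\,\bu_i\wedge\bu_j .
\end{equation}

\begin{thm}\label{thm:constr}
For every elementary defect $\fa$ there is a stationary sequence with loss factor at most
$$
1+\Big(e^{\pi^2(c_1+\dots+c_B)}-1\Big)^{1/2}
$$
such that $(\bW,\widehat\bW^N,\widehat\zeta^N)\to(\bW,\bW^\fa,\zeta)$ in law.
\end{thm}

\begin{proof}
\emph{Step 1: the quantizer.} It suffices to define $\hW^N$ for large $N$. Set
$$
z=\big(e^{\pi^2\sum_\beta c_\beta}-1\big)^{1/2},\qquad\delta=\frac z{1+z},\qquad K=\Big\lfloor\frac{\log N}{z(1+z)}\Big\rfloor,\qquad M=\lfloor N^{(1-\delta)/q}\rfloor .
$$
For each $i$, let $U^i$ be an optimal $M$-quantization of $\sum_{k\le K}\xi^i_kh_k$ in the span of $h_1,\dots,h_K$, for the $L^2$ norm. Put $U=(U^1,\dots,U^q)$.

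Let $K_0=K$ and $K_\beta=\lfloor Ke^{\pi^2(c_1+\dots+c_\beta)}\rfloor$. Let $P_\beta$ be the set of $p=(\beta,k)$ with $K_{\beta-1}<k\le K_\beta-\ell_\beta$. For such a $p$, put
$$
G_p=\xi^{i_\beta}_{k+\ell_\beta},\qquad G'_p=\xi^{j_\beta}_k,\qquad\tau_p=K/\omega_{k+\ell_\beta},\qquad\tau'_p=K/\omega_k .
$$
These K-L coordinates are all distinct and have frequencies above $K$. We have $\card P\le z^2K\le\delta\log N$, and \eqref{hyp} holds. The vector $Y/K$ lists the orthonormal coordinates of the projection of $W$ onto the corresponding subspace of $L^2$. Proposition \ref{prop:orbit} gives a stationary quantization $Z$ of this projection, namely
\begin{equation}\label{Z}
Z=\sum_{p\in P}s_pf_p,\qquad f_p=a_ph_{k+\ell_\beta}\bu_{i_\beta}+\chi_\beta(\eta)\,a'_ph_k\bu_{j_\beta}.
\end{equation}
If several elements $(s,\eta)$ give the same codeword, we choose one of them uniformly, using independent randomness. Then $(s,\eta)$ is uniform and independent of $U$.

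Set $\hW^N=U+Z$. The variables $U^1,\dots,U^q,Z$ are stationary quantizations of projections of $W$ onto orthogonal subspaces. These projections and the remaining part of $W$ are independent. The Voronoi cells of the product codebook are products of cells, so $\hW^N$ is a stationary quantization of $W$. For the same reason, so is $U$. For large $N$, the number of values of $\hW^N$ is at most
$$
M^q\,2^{\card P+n}\le2^nN^{1-\delta+\delta\log2}\le N.
$$

Projecting an optimal $M$-quantizer of $W^i$ onto the first $K$ modes gives a competitor for $U^i$. Hence \eqref{sharp}, used with $q=1$, and $\sum_{k>K}\omega_k^{-2}\sim1/(\pi^2K)$ yield
$$
\|W-\hW^N\|_2^2\le\|W-U\|_2^2\le(1+o(1))\Big(\frac{2q}{\pi^2\log M}+\frac q{\pi^2K}\Big).
$$
Dividing by $e_N^2$, we see that the square of the loss factor is at most
$$
\frac1{1-\delta}+\frac{z(1+z)}{2q}\le(1+z)^2 .
$$

\medskip
\emph{Step 2: the area of $U$.} Fix $t$. Given $U$, the components of $W$ are independent. The dyadic sums in the proof of Proposition \ref{prop:area} therefore satisfy $T_m(U)=\EE[T_m(W)|U]$. Summing over $m$ gives $A_{0,t}(U)=\EE[A_{0,t}(W)|U]$, an identity due to Pag\`es and Sellami \cite[Proposition 2.2]{PS}. By Proposition \ref{prop:basic}(iv), $A_{0,t}(U)\to A_{0,t}(W)$ and $U_t\to W_t$ in $L^2$.

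\medskip
\emph{Step 3: the mixed terms.} Fix a component $j$. Each nonzero $f_p^j$ is a multiple of some $h_k$ with $k>K$, with a coefficient of modulus at most $1$. Distinct $p$ give distinct $k$. Let $\Pi_K$ be the orthogonal projection onto the closed span of $(\dot h_k)_{k>K}$. Averaging over the signs $s_p$, we obtain
$$
\EE\Big(\int_0^tU^idZ^j\Big)^2\le\EE\big|\Pi_K(U^i\mathbf 1_{[0,t]})\big|^2\le2\|U-W\|_2^2+2\,\EE\big|\Pi_K(W^i\mathbf 1_{[0,t]})\big|^2\longrightarrow0 .
$$
Moreover $\EE(Z^j_t)^2\le2\sum_{k>K}\omega_k^{-2}\to0$. Integration by parts then shows that $\int_0^tZ^jdU^i\to0$ in probability.

\medskip
\emph{Step 4: the area of $Z$.} Put $I_{pp'}=\int_0^tf^i_p\,df^j_{p'}$. Averaging over the signs and applying Bessel's inequality, we get
$$
\EE\Big(\sum_{p\ne p'}s_ps_{p'}I_{pp'}\Big)^2\le2\,\EE\sum_{p,p'}I_{pp'}^2\le2\sum_{k>K}\omega_k^{-2}\longrightarrow0 .
$$
Thus $A_{0,t}(Z)-\sum_pA_{0,t}(f_p)\to0$ in probability. For fixed $\ell$, uniformly in $k>K$ and $u\in[0,1]$,
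$$
\tfrac12(h_{k+\ell}\dot h_k-h_k\dot h_{k+\ell})(u)=\frac{\sin(\omega_{k+\ell}u)\cos(\omega_ku)}{\omega_{k+\ell}}-\frac{\sin(\omega_ku)\cos(\omega_{k+\ell}u)}{\omega_k}=\frac{\sin(\pi\ell u)}{\omega_k}+O(K^{-2}).
$$
By \eqref{loops},
$$
\sum_{p=(\beta,k)\in P_\beta}\frac{a_pa'_p}{\omega_k}=\frac1{\pi^2}\log\frac{K_\beta}{K_{\beta-1}}+o(1)=c_\beta+o(1).
$$
In view of \eqref{Z}, it follows that $\sum_pA_{0,t}(f_p)=\fa_t(\eta)+o(1)$.

\medskip
Steps 2 to 4 show that $(W_t,\fa^N_t)-(U_t,\fa_t(\eta))\to0$ in probability for every $t$. For each $N$, the variable $\eta$ is uniform and independent of $U$. Hence the finite dimensional distributions of $(W,\fa^N)$ converge to those of $(W,\fa)$, with $\fa$ independent of $W$. Proposition \ref{prop:limit} completes the proof.
\end{proof}

\subsection{The limit laws of the area defect}

We can now show that, up to closure, centering is the only constraint on the law of the defect at the optimal rate.

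\begin{thm}\label{thm:laws}
\begin{itemize}
\item[(a)] Let $\mathcal L$ be the set of subsequential limit laws of $\fa^N$ along rate optimal stationary sequences. The closure of $\mathcal L$ for the Wasserstein distance of order $1$ is the set of all integrable centered laws on $\cC$.
\item[(b)] Let $\kappa_N\to\infty$ and let $\nu$ be any Borel probability on $\cC$. There is a stationary sequence whose error tends to $0$ and is at most $\kappa_Ne_N$ for large $N$, such that the law of $(W,\fa^N)$ converges weakly to the product of Wiener measure and $\nu$.
\item[(c)] Let $\mathfrak m(\kappa)$ be the supremum of $\limsup_N\EE|(\fa^N_1)^{12}|$ over the stationary sequences with loss factor at most $\kappa$. For $\kappa\ge2$,
$$
2\pi^{-3}\log\kappa\le\mathfrak m(\kappa)\le C_q\log\kappa .
$$
\end{itemize}
\end{thm}

\begin{proof}
(a) The integrable centered laws form a closed set, which contains $\mathcal L$ by Proposition \ref{prop:limit}. Conversely, realize an integrable centered law as the law of a function $\mathfrak b$ of independent fair signs $\eta_1,\eta_2,\dots$. The martingale $\EE[\mathfrak b|\eta_1,\dots,\eta_n]$ converges to $\mathfrak b$ in $L^1(\PP;\cC)$. Expand it on the characters of $\{\pm1\}^n$. The coefficients belong to $\cC$, and the coefficient of the constant character is $\EE\mathfrak b=0$.

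The functions $1-\cos(\pi\ell t)$, $\ell\ge1$, span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Thus $\mathfrak b$ is an $L^1$ limit of sums of the form \eqref{elem}. A negative coefficient is made positive by exchanging $i_\beta$ and $j_\beta$. The laws of these sums belong to $\mathcal L$ by Theorem \ref{thm:constr}.

(b) A finitely supported law with mean $\mathfrak b_0$ becomes centered if we multiply it by $1-\delta$ and add a mass $\delta$ at $-(1-\delta)\mathfrak b_0/\delta$. Centered laws are therefore weakly dense among all laws. By the proof of (a), there are laws $\nu_m$ of elementary defects that converge weakly to $\nu$.

Let $(\hW^{m,N})_N$ be the sequence that Theorem \ref{thm:constr} provides for $\nu_m$. Choose increasing integers $N_m$ such that the following holds for $N\ge N_m$. The error of $\hW^{m,N}$ is at most $\min(\kappa_Ne_N,1/m)$, and the joint law of $W$ and the defect of $\hW^{m,N}$ is within Prokhorov distance $1/m$ of its limit. Take $\hW^N=\hW^{m,N}$ for $N_m\le N<N_{m+1}$.

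(c) The upper bound follows from Proposition \ref{prop:area} and \eqref{sharp}. For the lower bound, apply Theorem \ref{thm:constr} to \eqref{coin} with $(i,j)=(1,2)$ and $c=\pi^{-2}\log(1+(\kappa-1)^2)$. The loss factor is at most $\kappa$, and $|\fa_1^{12}|=2c/\pi\ge2\pi^{-3}\log\kappa$.
\end{proof}

\begin{rem}
A nonzero deterministic defect is excluded by (a) and allowed by (b). The optimal rate is thus the exact threshold beyond which a stationary sequence can have a deterministic extra area.
\end{rem}

\section{Consequences for quantized importance sampling}

\subsection{General Brownian diffusions}

The following condition is the path space version of the one imposed on the payoff in \cite[Assumption 3]{FS}.

\begin{assump}\label{ass:payoff}
The payoff $F:C([0,1],\RR^{q+d})\to(0,\infty)$ is convex, and Lipschitz for the uniform norm.
\end{assump}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass:coef} holds, and consider the condition
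\begin{equation}\label{comm}
[\sigma_i,\sigma_j](X_t)=0\quad\text{for all }i,j\text{ and all }t\in[0,1],\text{ almost surely.}
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{comm} holds, then along every rate optimal stationary sequence $\widetilde X^N\to X$ uniformly in probability, and $\widetilde\theta^N\to\theta^*$ for every payoff satisfying Assumption \ref{ass:payoff}.
\item[(b)] If \eqref{comm} fails, then for every $\varepsilon>0$ there is a stationary sequence with loss factor at most $1+\varepsilon$ along which $\widetilde X^N$ does not converge to $X$ in probability. Along this sequence, for some payoff satisfying Assumption \ref{ass:payoff}, $\widetilde\theta^N$ converges to a limit different from $\theta^*$.
\end{itemize}
\end{thm}

Part (a) is a form of the classical observation of Doss \cite{Do} and Sussmann \cite{Su78} that commuting vector fields do not feel the area. The new content is that no other model has this robustness.

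\begin{proof}
By (R2), Proposition \ref{prop:limit} applies to $G(\bx)=F(x,\cI(\bx))$. Write $X^\fa=\cI(\bW^\fa)$.

(a) Consider a subsequence and a limit $\fa$ as in that proposition. Under \eqref{comm}, the area term in \eqref{davie} vanishes for $y=X$. So $X$ also satisfies \eqref{davie} with $\bx=\bW^\fa$, and uniqueness gives $X^\fa=X$. Hence $(X,\widetilde X^N)\to(X,X)$ in law, $Q^\fa=Q$ and $\widetilde\theta^N\to\theta^*$ along the subsequence. Every subsequence contains one of this kind, so (a) follows.

(b) Choose $i<j$ such that, with positive probability, $[\sigma_i,\sigma_j](X_\cdot)$ is not identically zero. Apply Theorem \ref{thm:constr} to \eqref{coin} with $c=\pi^{-2}\log(1+\varepsilon^2)$. The loss factor is at most $1+\varepsilon$.

On the event $\{X^\fa=X\}$, subtracting the two expansions \eqref{davie} gives
$$
[\sigma_i,\sigma_j](X_s)\int_s^t\sin(\pi u)\,du=O\big((t-s)^{6/5}\big).
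$$
Letting $t\downarrow s$, we see that the bracket vanishes at $X_s$ for $0<s<1$, and by continuity for all $s$. Therefore
\begin{equation}\label{differ}
\PP(X^\fa\ne X)>0 .
\end{equation}
Since $(X,\widetilde X^N)\to(X,X^\fa)$ in law, this proves the first assertion.

For every payoff satisfying Assumption \ref{ass:payoff}, we have $\widetilde\theta^N\to\theta^\fa$. Suppose that $\theta^\fa=\theta^*$ for all of them. Take $F=1+\delta g$, where $\delta>0$ and $g$ is nonnegative, convex and Lipschitz. The gradient
$$
DQ(\theta)=\EE\big[(1+\delta g(W,X))^2\,e^{-\langle\theta,\zeta\rangle+|\theta|^2/2}(\theta-\zeta)\big]
$$
is smooth in $(\delta,\theta)$. For $\delta=0$ we have $Q(\theta)=e^{|\theta|^2}$, with minimizer $0$ and Hessian $2I$ at that point. The derivative of $DQ(0)$ with respect to $\delta$ at $\delta=0$ is $-2\,\EE[g(W,X)\zeta]$. By the implicit function theorem,
$$
\theta^*=\delta\,\EE[g(W,X)\zeta]+o(\delta),\qquad\text{and likewise}\qquad\theta^\fa=\delta\,\EE[g(W,X^\fa)\zeta]+o(\delta).
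$$
If $\zeta_1$ is a coordinate of $\zeta$ in an orthonormal basis of $E$, we deduce that
\begin{equation}\label{signed}
\EE[g(W,X^\fa)\zeta_1]=\EE[g(W,X)\zeta_1].
\end{equation}

A compactly supported $C^2$ function $\varphi$ on a Euclidean space is the difference of $\varphi+C\sqrt{1+|\cdot|^2}$ and $C\sqrt{1+|\cdot|^2}$. For large $C$, both are nonnegative, convex and Lipschitz. So \eqref{signed} holds for all compactly supported $C^2$ functions of finitely many values of the path. These functions determine finite signed measures on path space, and \eqref{signed} extends to all bounded Borel $g$.

View $X$ and $\zeta_1$ as Borel functions of $W$, and take $g(w,y)=\sgn(\zeta_1(w))\mathbf 1_{\{y\ne X(w)\}}$. Then \eqref{signed} reads $\EE[|\zeta_1|\mathbf 1_{\{X^\fa\ne X\}}]=0$. Since $\zeta_1\neq0$ almost surely, this contradicts \eqref{differ}.
\end{proof}

\subsection{An illustration with stochastic volatility}

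We finally show that the loss of efficiency can be arbitrarily large for a fixed $\varepsilon$. Take $q=2$ and $\mu\ge0$, and consider an arithmetic version of the Stein--Stein model \cite{SS}:
\begin{equation}\label{model}
dV_t=-\mu V_t\,dt+dW^1_t,\qquad dS_t=V_t\,dW^2_t,\qquad V_0=S_0=0 .
\end{equation}
The coefficients are affine, so they satisfy the Lipschitz hypothesis $(\mathcal H_{b,\sigma})$ of \cite{FS}. Here $b_0=b$. We use payoffs of the form $F(W^1_1,S_1)$, and write $v(\theta)=Q(\theta)-(\EE F(W_1^1,S_1))^2$ for the variance of the importance sampling estimator. In particular, $v(0)$ is the variance of crude Monte Carlo.

\begin{thm}\label{thm:example}
Assume that $E$ contains the constant function $\bu_1$. For every $\varepsilon>0$ there is a stationary sequence with loss factor at most $1+\varepsilon$ that has the following properties in the model \eqref{model}.
\begin{itemize}
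\item[(a)] For every $\mu\geq0$ and $F(w,s)=\sqrt{1+(w-1)^2+s^2}$, the sequence $\widetilde\theta^N$ converges to a limit different from $\theta^*$.
\item[(b)] For every $\Lambda>1$ there are $\mu>0$ and a positive convex Lipschitz function $F$ on $\RR^2$ such that $\widetilde\theta^N$ converges to a limit $\theta^\infty$ with
$$
|\theta^\infty+\theta^*|\le1/\Lambda,\qquad v(\theta^\infty)>\Lambda\,v(0)>\Lambda^2\,v(\theta^*).
$$
\end{itemize}
\end{thm}

\begin{proof}
Take the sequence given by Theorem \ref{thm:constr} for \eqref{coin}, with $(i,j)=(1,2)$ and $c=\pi^{-2}\log(1+\varepsilon^2)$. Put $a=2c/\pi$, so that $\fa^{12}_1=\eta a$.

When \eqref{model} is driven by a Cameron--Martin path $x$, or by $x=W$, integration by parts gives
$$
V_t=x^1_t-\mu\int_0^te^{-\mu(t-u)}x^1_u\,du,\qquad S_1=A^{12}_{0,1}(x)+\Big(V_1-\frac12x^1_1\Big)x^2_1+\mu\int_0^1V_t\,x^2_t\,dt,
$$
where superscripts denote components. These formulas make $S_1$ a continuous function on $\cR$ with polynomial growth. Its value at $\bW^\fa$ is $S_1+\eta a$. By Proposition \ref{prop:limit}, for every positive Lipschitz $F$, the sequence $\widetilde\theta^N$ converges to the minimizer $\theta^\infty$ of
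$$
Q^\fa(\theta)=\EE\big[F^2(W^1_1,S_1+\eta a)\,e^{-\langle\theta,\zeta\rangle+|\theta|^2/2}\big].
$$

(a) The sign $\eta$ is centered and independent of $W$, so $Q^\fa(\theta)=Q(\theta)+a^2e^{|\theta|^2}$. The symmetry $W^1\mapsto-W^1$ gives $\EE[S_1^2W^1_1]=0$. Hence $\langle DQ(0),\bu_1\rangle=-\EE[(W^1_1-1)^2W^1_1]=2$, and $\theta^*\ne0$. Therefore $DQ^\fa(\theta^*)=2a^2e^{|\theta^*|^2}\theta^*\ne0$.

(b) Choose $\tau>0$ with $e^{3\tau^2}=\Lambda$. Let $\exp_L$ be equal to the exponential on $(-\infty,L]$ and to its tangent at $L$ on $[L,\infty)$. This function is positive, increasing, convex and Lipschitz. For $L,M>0$, the payoff
$$
F(w,s)=\exp_L\Big(\max\big\{\tau w,\ -\tau w+M(2|s|/a-1)\big\}\Big)
$$
is thus positive, convex and Lipschitz.

Let $\mu\to\infty$, then $L\to\infty$, then $M\to\infty$. The Burkholder--Davis--Gundy inequality gives $\|S_1\|_4\le C\mu^{-1/2}$, so the first limit replaces $S_1$ by $0$. Dominated convergence handles the other two. In this iterated limit,
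$$
F(W^1_1,S_1)\to e^{\tau W^1_1},\qquad e^{-M}F(W^1_1,S_1+\eta a)\to e^{-\tau W^1_1}\qquad\text{in }L^4(\PP).
$$
Since $W^1_1=\langle\bu_1,\zeta\rangle$, the Cauchy--Schwarz inequality and a Gaussian computation give, locally uniformly on $E$,
$$
Q(\theta)\to e^{\tau^2+|\theta-\tau\bu_1|^2},\qquad e^{-2M}Q^\fa(\theta)\to e^{\tau^2+|\theta+\tau\bu_1|^2},\qquad(\EE F(W_1^1,S_1))^2\to e^{\tau^2}.
$$
By convexity, $\theta^*\to\tau\bu_1$ and $\theta^\infty\to-\tau\bu_1$. It follows that
$$
v(\theta^*)\to0,\qquad v(0)\to e^{\tau^2}(e^{\tau^2}-1),\qquad v(\theta^\infty)\to e^{\tau^2}(e^{4\tau^2}-1).
$$
We have $e^{4\tau^2}-1>\Lambda(e^{\tau^2}-1)$. The required inequalities therefore hold if we choose $M$, then $L$, then $\mu$ large enough.
\end{proof}

\begin{rem}
$\bullet$ By Theorem \ref{thm:example}(a), even for one fixed linear model and one smooth convex payoff, there is no function $\varphi$ with $\varphi(0+)=0$ such that $|\widetilde\theta^N-\theta^*|\le\varphi(\|W-\hW^N\|_2)$ for all stationary quantizers. A multi-factor version of \cite[Theorem 2.4]{FS} has to use more about the quantizer than stationarity and the order of its error.

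$\bullet$ Our quantizers are fixed points of Lloyd's algorithm. We do not claim that they are local minima of the quantization error. The bound on the loss factor in Theorem \ref{thm:constr} gives the right order of the defect for $\kappa\ge2$, but we do not claim that it is sharp as $\kappa\downarrow1$.
\end{rem}

\end{document}
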